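# Strongly-consistent confidence sets for multivariate quantiles: almost-everywhere rates without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theorem of Gilat and Hill (1996) on quantile intervals is extended from the line to optimal-transport quantiles in $\mathbb R^d$, taken with respect to the uniform law on a bounded convex set. The confidence sets are strongly consistent and have guaranteed finite-sample coverage for every distribution. For $d\ge2$ and every distribution with a finite moment of some positive order, their diameter at almost every quantile level is almost surely at most $n^{-1/(2d)+o(1)}$. If the distribution also has no singular continuous part, the diameter is at most $n^{-1/d+o(1)}$, and this exponent is best possible for sets with guaranteed coverage. No continuity or boundedness of a density, and no condition on the support, is needed.

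*Keywords:* Multivariate quantiles; Confidence sets; Strong consistency; Optimal transport; Pointwise rates; Heavy tails

## 1. Introduction

Let $X_1,X_2,\dots$ be iid with unknown distribution $F$ on $\mathbb R^d$, and let $F_n$ be the empirical distribution. This note concerns confidence sets for the quantiles of $F$ when nothing is known about its smoothness.

Fix a *domain* $\Omega$, which here always means a nonempty bounded open convex subset of $\mathbb R^d$. By McCann (1995) there is a convex $\psi:\Omega\to\mathbb R$, unique up to an additive constant, such that $\nabla\psi(U)$ has law $F$ when $U$ is uniform on $\Omega$. The *$\beta$-quantile set* of $F$ (cf. Chernozhukov et al., 2017) is the subdifferential

$$I_\beta(F)=\partial\psi(\beta),\qquad \beta\in\Omega .$$

It is nonempty, compact and convex. For $\Omega=(0,1)$ it is the interval $[q_F(\beta),Q_F(\beta)]$ between the smallest and largest $\beta$-quantiles.

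Gilat and Hill (1996) ask that a random set $I_{\beta,n}$ estimating $I_\beta(F)$ be

- *permutation-invariant* (a function of $F_n$);
- *linear* (commuting with $x\mapsto ax+b$, $a>0$);
- *distribution-free* (defined without reference to $F$);
- *sample-ranged* (contained in the convex hull of the sample),

and that it converge in the following sense.

**Definition.** The sets $I_{\beta,n}$ are *strongly consistent* if almost surely $I_{\beta,n}\supset I_\beta(F)$ for all large $n$, and $\limsup_n I_{\beta,n}=I_\beta(F)$.

For $d=1$, Theorem 1 of Gilat and Hill gives intervals with all these properties for every $F$. It also gives a coverage bound and, for each fixed $c\in(0,\frac12)$, excess length $O(n^{-c})$ at almost every $\beta$. The bands of Howard and Ramdas (2022) improve this to $O(\sqrt{\log\log n/n})$, and cover for all $\beta$ and $n$ at once.

For $d\ge2$ there are no order statistics, and three kinds of result are available. First, the plug-in estimator $I_\beta(F_n)$ converges in great generality (Segers, 2022). Under assumptions that include strong convexity of the potential, Ghosal and Sen (2022) obtain local uniform rates, equal to $n^{-2/(d(d+2))}$ when $d>4$. Second, Manole et al. (2023) obtain nearly optimal pointwise rates and limit laws for smoothed estimators on the torus, for $d\ge3$ and positive densities with more than two derivatives. Third, for irregular $F$ there are mean-square stability bounds (Delalande and Mérigot, 2023), and estimation bounds under compact support (Cazelles et al., 2026). To the author's knowledge, none of these gives a confidence set at a fixed $\beta$, with a rate, for irregular $F$.

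The purpose of this note is to prove almost-everywhere rates of the Gilat–Hill kind in every dimension, with no smoothness assumption. In particular, the optimal exponent $1/d$ is attained at almost every $\beta$ for *every* density on $\mathbb R^d$, $d\geq2$, that has a moment of some positive order.

## 2. Main theorem and examples

Throughout, the sample is realized as $X_i=\nabla\psi(U_i)$, with $U_1,U_2,\dots$ iid uniform on $\Omega$. Let $Z_n$ be the least $r$ such that the empirical law of $U_1,\dots,U_n$ can be coupled with the uniform law without moving any point farther than $r$. The law of the sequence $(Z_n)$ does not involve $F$. Fix numbers $r_n>0$ with

$$r_n\to0,\qquad Z_n\le r_n\ \text{ for all large } n\quad\text{a.s.}\tag{1}$$

**Definition.** A convex $g:\Omega\to\mathbb R$ *$r$-fits* a distribution $G$ if there are random vectors $U,V,X$ such that $V$ is uniform on $\Omega$, $X$ has law $G$, and almost surely

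$$U\in\Omega,\qquad |U-V|\le r,\qquad X\in\partial g(U).$$

The confidence set is

$$I^*_{\beta,n}=\overline{\operatorname{conv}}\ \bigcup\{\partial g(\beta): g\ \ r_n\text{-fits } F_n\}.\tag{2}$$

**Example 2.1.** Let $d\ge2$. Theorem 1.1 of García Trillos and Slepčev (2015) implies that
$$P\big(Z_n>Cn^{-1/d}(\log n)^{3/4}\big)=O(n^{-3})$$
for some $C=C(\Omega)$. Take $r_n$ to be the smallest $(1-\alpha/(n(n+1)))$-quantile of $Z_n$. Then (1) holds, $P(Z_n\le r_n\text{ for all }n)\ge1-\alpha$, and $r_n\le n^{-1/d+o(1)}$.

For $\Omega=(0,1)$, $Z_n$ is the Kolmogorov–Smirnov statistic. By Howard and Ramdas (2022), the choice $r_n=0.85\sqrt{(\log\log(en)+8.3)/n}$ satisfies (1) and the same probability bound with $\alpha=0.05$.

By Alexandrov's theorem (Villani, 2009, Theorem 14.25), for almost every $\beta$ there is a symmetric matrix $\Sigma\ge0$ with

$$\psi(\beta+u)=\psi(\beta)+\nabla\psi(\beta)\cdot u+\tfrac12u\cdot\Sigma u+o(|u|^2),\tag{3}$$

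and $\nabla\psi$ then has derivative $\Sigma$ at $\beta$. Call $\beta$ *nondegenerate* if (3) holds with $\Sigma$ invertible.

**Theorem 1.** *Assume (1). The sets $I^*_{\beta,n}$ are permutation-invariant, linear, distribution-free and strongly consistent for every distribution $F$ on $\mathbb R^d$ and every $\beta\in\Omega$. Moreover, for every $F$:*

*(i) for every set $N$ of sample sizes, $I^*_{\beta,n}\supset I_\beta(F)$ holds for all $\beta\in\Omega$ and all $n\in N$ with probability at least $P(Z_n\le r_n\text{ for all }n\in N)$;*

*(ii) if $\Omega=(0,1)$, then $I^*_{\beta,n}$ is sample-ranged once $r_n<\min(\beta,1-\beta)$, and a.s. $\operatorname{diam}I^*_{\beta,n}=O(r_n)$ for almost every $\beta$.*

*If $d\ge2$ and $\int|x|^p\,dF<\infty$ for some $p>0$, then almost surely, for every $\kappa>0$:*

*(iii) $\operatorname{diam}I^*_{\beta,n}=O(r_n^{1/2-\kappa})$ for almost every $\beta$;*

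*(iv) $\operatorname{diam}I^*_{\beta,n}=O(r_n^{1-\kappa})$ for every nondegenerate $\beta$, and for almost every $\beta$ if $F$ has no singular continuous part.*

*Conversely:*

*(v) if $\beta$ is nondegenerate for $F$, there is a constant $C$ such that every confidence set $J_n$ with $P_G(J_n\supset I_\beta(G))\ge1-\alpha$ for all $G$ satisfies*
$$P_F(\operatorname{diam}J_n\ge s)\ge1-\alpha-Cns^d\qquad\text{for all }s>0.$$

**Remarks.** The sets (2) come from inverting a test, so (i) is immediate. Part (ii) is not new and is included for comparison with Gilat and Hill. The substance of the theorem is (iii) and (iv).

With the radii of Example 2.1, these two bounds are $n^{-1/(2d)+o(1)}$ and $n^{-1/d+o(1)}$. If $F$ has a density, almost every $\beta$ is nondegenerate. Thus (v) shows that the exponent $1/d$ is optimal at each such $F$, not only in the worst case. Since $I_\beta(F_n)\subset I^*_{\beta,n}$, the upper bounds are also pointwise rates for the empirical transport map.

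It is not proved here that the exponent $1/d$ is attained for singular continuous $F$. For $d\ge2$, no rate is claimed without a moment condition, and no efficient algorithm for (2) is given.

**Example 2.2.** Conclusion (iv) holds at almost every $\beta$ for the multivariate Cauchy law, for the uniform law on a nowhere dense compact set of positive volume, and for mixtures of these with a discrete law whose atoms are dense in a ball.

**Example 2.3.** For $d\ge2$ the sample-ranged property must be given up. Let $\Omega$ be the open unit ball and let $F$ be uniform on the unit sphere, so that $\psi(u)=|u|$. For $\beta\ne0$, the quantile $\beta/|\beta|$ almost surely lies outside the convex hull of every sample. Hence no sample-ranged estimator is strongly consistent.

**Example 2.4.** Exceptional $\beta$ cannot be avoided. On the unit ball take $\psi(u)=|u|^{1+a}$ with $0<a<1$. At $\beta=0$ the proof of (v) applies with $s^{d/a}$ in place of $s^d$. It forces diameters of order at least $n^{-a/d}$.

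## 3. Proof of Theorem 1

Write $\lambda$ for Lebesgue measure, $B(u,r)$ for a closed ball, $B_r=B(0,r)$, and $\operatorname{osc}=\sup-\inf$. For convex $f$ on $\Omega$, let
$$f^*(x)=\sup_{u\in\Omega}(x\cdot u-f(u)).$$
This is a finite convex function with subgradients in $\overline\Omega$. For $u\in\Omega$, the maximum of $x\cdot u-f^*(x)$ over $x$ equals $f(u)$, and it is attained exactly on $\partial f(u)$.

If convex functions $f_j$ converge to $f$ locally uniformly near $u$, then (Rockafellar, 1970, Theorem 24.5)

$$u_j\to u,\ \ y_j\in\partial f_j(u_j)\quad\Longrightarrow\quad\operatorname{dist}(y_j,\partial f(u))\to0.\tag{4}$$

The trace, Sobolev, Poincaré and Rellich theorems for $W^{1,1}$ on a domain are used freely (Evans and Gariepy, 1992).

The plan is to follow $\operatorname{osc}_{B_\rho}(g^*-\psi^*)$ as $\rho$ decreases, starting beyond the largest observation and ending near $r_n$. Iteration by compactness follows Avellaneda and Lin (1987), and harmonic approximation is used for transport maps by Goldman, Huesmann and Otto (2021). Here it is applied to the difference of two rough potentials. That difference may be far smaller than the distance of either potential from a quadratic.

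The first lemma is a standard stability statement (cf. Segers, 2022).

**Lemma 3.1.** *Suppose $G_n\to F$ weakly, $r_n\to0$, $g_n$ $r_n$-fits $G_n$, and $g_n(\beta)=\psi(\beta)$. Then $g_n\to\psi$ locally uniformly on $\Omega$.*

**Proof.** Let $K$ be compact with $K+B_{3\rho}\subset\Omega$. Choose $L$ with $G_n(|x|>L)<\lambda(B_{\rho/2})/\lambda(\Omega)$ for all $n$. Let $u\in K$, $0\ne y\in\partial g_n(u)$ and $r_n\le\rho/2$. By the definition of fit, some $a\in B(u+2\rho y/|y|,\rho)$ has a subgradient $x\in\partial g_n(a)$ with $|x|\le L$. Monotonicity gives
$$\rho|y|\le y\cdot(a-u)\le x\cdot(a-u)\le3\rho L.$$

Hence every subsequence has a further one along which $g_n$ converges locally uniformly to some $g$, and the laws of $(U,X)$ converge weakly. The limit law has marginals uniform and $F$. By (4) it is concentrated on the graph of $\partial g$. McCann's uniqueness theorem gives $g=\psi$. $\square$

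For convex $f$ on $\mathbb R^d$, put $\omega^f_s(u)=\operatorname{diam}\partial f(B(u,s))$. The next lemma is a weighted relative of an estimate of Carlier, Delalande and Mérigot (2024).

**Lemma 3.2.** *Let $D$ be a domain, let $f$ be convex on $\mathbb R^d$ and $\ell$-Lipschitz on $D+B_{3s}$, and let $\Phi\ge0$ be Lipschitz on $D$. Then*
$$\int_D\Phi\,\omega^f_s\le C_D\,\ell s\int_D(\Phi+|\nabla\Phi|).$$

**Proof.** Subtract from $f$ a supporting affine function at $u$, obtaining $h\ge0$. The subgradients of $h$ on $B(u,s)$ have norm at most $s^{-1}\sup_{B(u,2s)}h$. By Jensen's inequality, this supremum is at most $3^d$ times the mean of $h$ on $B(u,3s)$. So
$$\omega_s^f(u)\le Cs^{-d-1}\int_{B_{3s}}[f(u+z)+f(u-z)-2f(u)]\,dz.$$

Extend $\Phi$ by zero. By the trace theorem, its total variation is at most $C_D\int_D(\Phi+|\nabla\Phi|)$. For fixed $z$, the integral of $\Phi(u)$ times the bracket equals
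$$\int[\Phi(u)-\Phi(u+z)]\,[f(u+z)-f(u)]\,du.$$
This is at most $\ell|z|^2$ times that total variation. Integrate over $z$. $\square$

**Definition.** The following notation is used in Lemmas 3.3–3.5. Let $d\ge2$, let $0<\varepsilon\le\frac12$, and let $\Omega$ be any domain containing $0$. Let $f$ and $g$ both $(\varepsilon/2)$-fit the same distribution. Let $D$ be a domain with

$$\Omega\cap(\partial g^*(B_1)+B_\varepsilon)\subset D\subset\Omega.\tag{5}$$

For $t\in[0,1]$ and $c\in\mathbb R$, put

$$\hat f_t(u)=\max_{x\in B_1}\big(x\cdot u-(1+t)f^*(x)\big),\qquad \hat g(u)=\max_{x\in B_1}\big(x\cdot u-g^*(x)\big),$$

$$v=\hat f_t-\hat g-c,\qquad Y=g^*-(1+t)f^*-c,\qquad \omega_s=\omega_s^{\hat f_t}+\omega_s^{\hat g}.$$

The functions $\hat f_t$ and $\hat g$ are convex and 1-Lipschitz on $\mathbb R^d$, and their subgradients are the maximizers above. Thus $|\nabla v|\le2$ and $\omega_s\le4$. The dilation by $1+t$ takes the place of a cutoff function.

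**Lemma 3.3.** *One has $\sup_Dv=\max_{B_1}Y$. Suppose also that*
$$Y\le-2\varepsilon\quad\text{on the unit sphere.}\tag{6}$$
*Then for every nondecreasing $T$ vanishing on $(-\infty,0]$, and every simple function $s:D\to[\varepsilon,\infty)$,*
$$(1-dt)\int_DT(v-\varepsilon\omega_\varepsilon)\le\int_DT(v-s|\nabla v|+2s\omega_s).\tag{7}$$

**Proof.** If $x$ attains $\hat f_t(u)$, then $v(u)\le Y(x)$. If $x\in B_1$ and $u\in\partial g^*(x)$, then $v(u)\ge Y(x)$, and $u\in\overline D$ by (5). This proves the first claim.

Next suppose that $x\in\partial\hat f_t(b)\cap\partial\hat g(a)$, $|y'-b|\le\varepsilon$ and $|y-a|\le\varepsilon\le s$, and that both functions are differentiable at $y$. For $z\in B(y,s)$, the subgradient inequalities give
$$\begin{aligned}
\hat f_t(y')&\le\hat f_t(z)+x\cdot(y'-z)+\varepsilon\omega^{\hat f_t}_\varepsilon(y'),\\
\hat g(y')&\ge\hat g(z)+x\cdot(y'-z)-2s\omega_s^{\hat g}(y),\\
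v(z)&\le v(y)+\nabla v(y)\cdot(z-y)+s\omega_s^{\hat f_t}(y).
\end{aligned}$$
(The first passes through $b$ and the second through $a$.) Combining them and minimizing over $z$ yields
$$v(y')-\varepsilon\omega_\varepsilon(y')\le v(y)-s|\nabla v(y)|+2s\omega_s(y).\tag{8}$$

Realize the triples $(U,V,X)$ for $f$ and $(U',V',X)$ for $g$ with the same $X$. Put $b=(1+t)U$ and $y'=(1+t)V$, so that $|y'-b|\le\varepsilon$.

If $|X|\le1$, then $X\in\partial\hat f_t(b)\cap\partial\hat g(U')$, and $V'\in D$ by (5). So (8) holds a.s. with $y=V'$ and $s=s(V')$.

If $|X|>1$, the concave function $x\cdot b-(1+t)f^*(x)$ has a global maximum outside $B_1$. Its maximum over $B_1$ is therefore attained on the sphere. By (6), $v(b)\le-2\varepsilon$, and so $v(y')\le0$.

In both cases,
$$T\big((v-\varepsilon\omega_\varepsilon)(y')\big)\le1_D(V')\,T\big((v-s|\nabla v|+2s\omega_s)(V')\big).$$
On $D$, the density of $y'$ is $(1+t)^{-d}\ge1-dt$ times that of $V'$. Taking expectations gives (7). $\square$

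**Lemma 3.4.** *Assume (6). Let $m\ge2\varepsilon$ and $L\ge1$ satisfy $t\le Lm$ and $\sup_Dv\le Lm$.*

*(a) Let $K\subset D$ be a domain on which $v\ge m$. Suppose $\hat f_t$ and $\hat g$ are $\ell$-Lipschitz on $K+B_{3s_0}$, where $0<\ell\le1$ and $s_0>0$. Then*
$$\int_K|\nabla v|\le C(L,D,K,s_0)\sqrt\ell\,m.$$

*(b) For every $k\ge1$,*
$$\sup_Dv\le\frac mk\Big[\log\big(\lambda(D)+e^{Lk}\lambda(D\cap\{v>0\})\big)+C_D\log(2+Lk)\Big]+C_D\,\varepsilon\log\frac1\varepsilon .$$

**Proof.** (a) Put $s=m/(2\sqrt\ell)\ge\varepsilon$. If $s>s_0$, then $|\nabla v|\le2\ell\le\sqrt\ell\,m/s_0$ on $K$, which suffices.

Otherwise apply (7) with $T(y)=y_+$, using the value $s$ on $K$ and $\varepsilon$ on $D\setminus K$. Since $s|\nabla v|\le m\le v$ on $K$, this gives
$$s\int_K|\nabla v|\le dt\int_Dv_++2s\int_K\omega_s+3\varepsilon\int_D\omega_\varepsilon .$$
By Lemma 3.2, the right side is at most $C(m^2+\ell s^2+\varepsilon^2)\le C'm^2$. Divide by $s$.

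(b) The argument is an exponential form of the iteration of Moser (1960). Let $c_0\le\frac18$ be a small constant, let $0<\tau\le c_0/\varepsilon$, and put
$$s=c_0/\tau,\qquad T(y)=(e^{\tau y}-1)_+,\qquad\Phi=\max(e^{\tau v},e).$$

The arguments of $T$ in (7), and also $v-s|\nabla v|$, lie within $1/\tau$ of $v$. On that interval $T'\le e\tau\Phi$, and $T'\ge\tau\Phi/e$ when $\tau v>1$. Also $|\nabla\Phi|=\tau\Phi|\nabla v|1_{\{\tau v>1\}}$ a.e. Hence (7) and Lemma 3.2 give
$$\frac se\int_D|\nabla\Phi|\le dt\int_D\Phi+3e\tau s\int_D\Phi\,\omega_s\le dt\int_D\Phi+Cc_0s\int_D(\Phi+|\nabla\Phi|).$$
Fix $c_0=c_0(D)$ small enough to absorb the last gradient term. Then
$$\int_D|\nabla\Phi|\le C(1+t\tau)\int_D\Phi.$$

Let $\chi=d/(d-1)$ and $N(\tau)=\tau^{-1}\log\int_De^{\tau v_+}$. Since $e^{\tau v_+}\le\Phi\le e^{1+\tau v_+}$, Sobolev's inequality gives
$$N(\chi\tau)\le N(\tau)+\tau^{-1}\log\big(C(1+t\tau)\big).$$
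Iterate along $\tau=\chi^ik/m$, $i\ge0$, up to the first value $\tau^*>c_0/\varepsilon$. Since $t\le Lm$, summing the increments gives
$$N(\tau^*)\le N(k/m)+C\frac mk\log(2+Lk).$$

The function $v$ is 2-Lipschitz, and $\lambda(D\cap B(u,\varepsilon))\ge\varepsilon^d/C$ for $u\in\overline D$. Therefore $\sup_Dv\le N(\tau^*)+C\varepsilon\log(1/\varepsilon)$. Finally, bound $N(k/m)$ using $v\le Lm$. $\square$

The next lemma is the main step. What matters is that $C_0$ does not depend on $\theta$.

**Lemma 3.5.** *Let $f_j$ and $g_j$ be convex on domains $\Omega_j\ni0$, and let them $(\varepsilon_j/2)$-fit a common distribution. Put*
$$W_j=g_j^*-f_j^*,\qquad m_j=\operatorname{osc}_{B_1}W_j+\eta_j,$$
*where $\varepsilon_j$ and $\eta_j$ are positive, tend to $0$, and satisfy $\varepsilon_j\log(1/\varepsilon_j)=o(\eta_j)$. Assume one of the following:*

*(A) $\Omega_j=\Omega$ is fixed, and $f_j,g_j\to0$ locally uniformly on $\Omega$;*

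*(B) $\Omega_j\supset B_2$, and $f_j^*,g_j^*\to|x|^2/2$ uniformly on $B_3$.*

*Then for each $\theta\in(0,\frac1{16}]$ and all large $j$,*
$$\operatorname{osc}_{B_\theta}W_j\le C_0\,\theta\, m_j,$$
*where $C_0$ depends only on $\Omega$ in case (A) and only on $d$ in case (B).*

**Proof.** The index $j$ is suppressed. It is enough to show that every subsequence has a further subsequence along which the bound holds.

*Step 1: preparation.* In both cases $f^*$ and $g^*$ converge uniformly on $B_1$ to the same function $h$. In case (A), $h(x)=\sup_{u\in\Omega}x\cdot u$. Indeed, local convergence gives the lower bound. The upper bound holds because a supporting plane at $0$ shows that $f,g\ge-o(1)$ on $\Omega$.

Thus $m\to0$. After adding $o(1)$ to $g$, assume $W(0)=0$. Then $|W|\le m$ on $B_1$, and
$$w=\hat f_0-\hat g$$
satisfies $|w|\le m$ everywhere. Take $D=\Omega$ in case (A) and $D=\operatorname{int}B_2$ in case (B). Then (5) holds for large $j$, by (4) in case (B).

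Fix $A>0$ and let $t=Am$. The maximizers defining $\hat f_t(u)$, $\hat f_0(u)$ and $\hat g(u)$ converge, locally uniformly for $u\in D$, to the unique maximizer of $x\cdot u-h(x)$ on $B_1$. This is $0$ in case (A), and the point of $B_1$ nearest to $u$ in case (B). If $x_0$ and $x_t$ attain $\hat f_0(u)$ and $\hat f_t(u)$, then
$$-tf^*(x_0)\le\hat f_t(u)-\hat f_0(u)\le-tf^*(x_t).$$
So, taking $c=am$ with $a$ constant,
$$v/m=w/m-A\sigma-a+o(1)\quad\text{locally uniformly on }D.\tag{9}$$
Here $\sigma=0$ in case (A), and $\sigma(u)=\frac12\min(|u|,1)^2$ in case (B).

Call $(A,a)$ *admissible* if $1-A\min_{|x|=1}h(x)-a<0$. For such a pair and large $j$, condition (6) holds, since $\varepsilon=o(m)$. The bounds $t\le Lm$ and $\sup_Dv=\max_{B_1}Y\le Lm$ also hold, with a fixed $L$. Let $j\to\infty$ and then $k\to\infty$ in Lemma 3.4(b). This shows that, for admissible pairs,
$$\lambda(D\cap\{v>0\})\to0\quad\Longrightarrow\quad W/m\le a+Ah+o(1)\ \text{ uniformly on }B_1.\tag{10}$$

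*Step 2: case (A).* Take $A=5/\min_{|x|=1}h(x)$, so that every $a\ge-3$ is admissible. Let $a=-3$, and let $K$ be a domain with $\overline K\subset\Omega$. By (9), $v\ge m$ on $K$ for large $j$. The Lipschitz constants of $\hat f_t$ and $\hat g$ near $\overline K$ tend to $0$. Lemma 3.4(a) therefore gives $\int_K|\nabla v|=o(m)$.

Apply Poincaré's inequality and (9), and let $K$ exhaust $\Omega$. Along a subsequence, $w/m$ converges in measure on $\Omega$ to a constant $H\in[-1,1]$.

Now take $a=H+\theta$. Then $v/m\to-\theta$ in measure, so (10) gives
$$W/m\le H+(1+A\operatorname{diam}\Omega)\theta+o(1)\quad\text{on }B_\theta.$$
Interchanging $f$ and $g$ changes the signs of $W$, $w$ and $H$, and gives the matching lower bound.

*Step 3: case (B).* Let $K=\operatorname{int}B_{1/2}$. The pair $(16,-5)$ is admissible, and for it (9) gives $v\ge m$ on $K$ for large $j$. Lemma 3.4(a) with $\ell=1$ gives $\int_K|\nabla v|\le Cm$.

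Since $\hat f_t(u)=(1+t)\hat f_0(u/(1+t))$, one has $|\nabla\hat f_t-\nabla\hat f_0|\le\omega_t^{\hat f_0}$ a.e. on $K$. Hence, by Lemma 3.2,
$$\int_K|\nabla w|\le Cm.\tag{11}$$
By Rellich's theorem, along a subsequence $w/m\to H$ in $L^1(K)$, with $|H|\le1$.

To see that $H$ is harmonic, fix $\zeta\in C_c^\infty(K)$, and let $(U,V,X)$ be the triple for $f$. For large $j$, the maximizers for $u\in B_{3/4}$ are interior to $B_1$, so $\hat f_0=f$ there. Therefore $V\in K$ implies $|X-\nabla\hat f_0(V)|\le\omega_\varepsilon^{\hat f_0}(V)$ a.s. Also, for large $j$, $\zeta(X)\ne0$ implies $V\in K$, by (4) applied to $U\in\partial f^*(X)$. Lemma 3.2 now gives
$$\lambda(\Omega_j)\,E\zeta(X)=\int_K\zeta(\nabla\hat f_0)+O(\varepsilon).$$

The same identity holds with $\hat g$ in place of $\hat f_0$, and the left side is unchanged. Both gradients converge uniformly on $K$ to the identity map. Subtracting the two identities and using (11),
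$$\int_K\nabla\zeta\cdot\nabla w=O(\varepsilon)+o(1)\int_K|\nabla w|=o(m).$$
Thus $\int H\Delta\zeta=0$, and $H$ is harmonic by Weyl's lemma. Since $|H|\le1$, there is $C_1=C_1(d)>0$ with $|H(u)-H(0)|\le C_1|u|$ on $K$.

Finally take $A=1/\theta$ and $a=H(0)+C_1^2\theta$, an admissible pair. By (9), $v/m$ converges in $L^1(K)$ to
$$H(u)-\frac{|u|^2}{2\theta}-a\le-\frac{C_1^2\theta}2 .$$
On $D\setminus K$, $\limsup v/m\le1-1/(8\theta)-a\le-C_1^2\theta$. So (10) applies, and
$$W/m\le H(0)+(C_1^2+\tfrac12)\theta+o(1)\quad\text{on }B_\theta .$$
Interchange $f$ and $g$ as before. $\square$

Case (A) handles the tails of $F$, as follows.

**Lemma 3.6.** *Let $d\ge2$, $0\in\Omega$ and $r_n\to0$. Let $G_n\to F$ weakly, where $G_n$ is supported in the ball of radius $R_n=r_n^{-b}$ about $0$, for a fixed $b>0$. Suppose $\psi$ and $g_n$ both $r_n$-fit $G_n$, and $g_n(0)=\psi(0)=0$. Then for all $\rho,\kappa>0$,*
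$$M_n(\rho):=\operatorname{osc}_{B_\rho}(g_n^*-\psi^*)=O(r_n^{1-\kappa}).$$

**Proof.** Replace each $f\in\{\psi,g_n\}$ by
$$\bar f(u)=\max_{|x|\le R_n}(x\cdot u-f^*(x)),\qquad u\in\Omega.$$
Then $\bar f$ is $R_n$-Lipschitz, still $r_n$-fits $G_n$, and has $\bar f^*=f^*$ on $B_{R_n}$. By Lemma 3.1, $\bar f=f$ on any given compact subset of $\Omega$ for large $n$. So $M_n$ may be computed from $\bar\psi$ and $\bar g_n$. Put
$$\bar r_n=r_n\log^2(1/r_n),\qquad e_n(\rho)=M_n(\rho)/\rho+\bar r_n.\tag{12}$$
Since $|\bar g_n-\bar\psi|\le2R_n\operatorname{diam}\Omega$, the same bound holds for the difference of the conjugates. Hence $e_n(R_n/r_n)=O(\bar r_n)$.

Choose $\theta\le\frac1{16}$ with $C_0+1\le\theta^{-\kappa}$. There are $n_1$ and $\rho_1\geq1$ such that
$$e_n(\theta\rho)\le\theta^{-\kappa}e_n(\rho)\tag{13}$$
whenever $n\ge n_1$ and $\rho\ge\rho_1$. Otherwise (13) would fail along a sequence with $n\to\infty$ and $\rho\to\infty$. Apply Lemma 3.5(A) to $\bar\psi/\rho$ and $\bar g_n/\rho$, with $\varepsilon=2r_n$ and $\eta=\bar r_n$. Here $m=e_n(\rho)$, and the conclusion $M_n(\theta\rho)/\rho\le C_0\theta e_n(\rho)$ implies (13), a contradiction.

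Given $\rho\ge\rho_1$, iterate (13) from the radius $R_n/r_n$ down to a radius in $[\rho,\rho/\theta)$. This gives
$$M_n(\rho)=O\big(r_n^{-(b+1)\kappa}\,\bar r_n\big).$$
Since $\kappa$ is arbitrary and $M_n$ is nondecreasing, the lemma follows. $\square$

**Proof of Theorem 1.** The sets (2) depend only on $F_n$. They are linear because the map $g\mapsto ag+b\cdot u$ carries fits of the sample to fits of the transformed sample. If $Z_n\le r_n$, the coupling that defines $Z_n$ shows that $\psi$ $r_n$-fits $F_n$. This proves (i).

Fix a sample sequence for which $Z_n\le r_n$ eventually, $F_n\to F$ weakly, and $F_n\{x\}\to F\{x\}$ at every atom $x$. These conditions hold almost surely. Let $g_n$ be *any* functions that $r_n$-fit $F_n$, normalized by $g_n(\beta)=\psi(\beta)$, and let $y_n\in\partial g_n(\beta)$. It suffices to bound the distance from $y_n$ to $I_\beta(F)$ for every such choice.

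By Lemma 3.1 and (4), this distance tends to $0$. So for each $\eta>0$, eventually
$$I_\beta(F)\subset I^*_{\beta,n}\subset I_\beta(F)+B_\eta .$$
This proves strong consistency.

*Proof of (ii).* In the triple for $g_n$, $V<\beta-r_n$ implies $X\le y_n$, and $V>\beta+r_n$ implies $X\ge y_n$. Hence
$$I^*_{\beta,n}\subset[q_{F_n}(\beta-r_n),\,Q_{F_n}(\beta+r_n)],$$
which is sample-ranged. Since $\sup|F_n-F|\le Z_n$, this interval eventually lies in $[q_F(\beta-2r_n),q_F(\beta+3r_n)]$. Its length is $O(r_n)$ wherever $q_F$ is differentiable.

*Proof of (iii).* The moment condition gives $\max_{i\le n}|X_i|=O(n^{1/p})$ a.s. Also $r_n\ge Z_n\ge cn^{-1/d}$ eventually, because $n$ balls of radius $Z_n$ cover $\Omega$. Thus the support condition of Lemma 3.6 holds for $G_n=F_n$ and large $n$. It continues to hold after any fixed affine change of variables.

Let (3) hold at $\beta$. Translate so that $\beta=0$, $\psi(0)=0$ and $\nabla\psi(0)=0$. Then $y_n\to0$, $\psi^*(0)=0$, and $\psi^*(x)\ge c|x|^2$ for small $x$. Since $y_n$ minimizes $g_n^*$, for large $n$
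$$c|y_n|^2\le\psi^*(y_n)\le(g_n^*-\psi^*)(0)-(g_n^*-\psi^*)(y_n)\le M_n(1).$$
Lemma 3.6 proves (iii).

*Proof of (iv).* Let $\beta=0$ be nondegenerate, with the same normalization. The substitution $u\mapsto\Sigma^{1/2}u$, $x\mapsto\Sigma^{-1/2}x$ replaces $\Omega$ by another domain and multiplies $r_n$ by a constant. So assume that $\Sigma$ is the identity. Then $\psi^*(x)=|x|^2/2+o(|x|^2)$.

Use the notation (12), and choose $\theta\le\frac1{16}$ with $C_0+1\le\theta^{-\kappa}$, where $C_0$ now belongs to case (B). For $\delta>0$, call a radius $\rho\le\delta$ *good* if
$$M_n(3\rho)+\rho\bar r_n\le\delta\rho^2.$$

If $\delta$ is small enough, then (13) holds for all large $n$ and all good $\rho$. Otherwise it would fail along a sequence with $\delta\to0$ and $n\to\infty$. Along that sequence, consider
$$\rho^{-2}\psi(\rho u)\quad\text{and}\quad\rho^{-2}\big(g_n(\rho u)+g_n^*(0)\big),\qquad u\in\Omega/\rho.$$
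These functions satisfy the hypotheses of Lemma 3.5(B), with $\varepsilon=2r_n/\rho$, $\eta=\bar r_n/\rho$ and $m=e_n(\rho)/\rho$. The conclusion of that lemma implies (13), a contradiction.

Fix such a $\delta<\frac14$, small enough that $\psi^*(x)\ge|x|^2/4$ on $B_\delta$. By Lemma 3.6, the radius $\delta$ is good for large $n$. Radii below $\bar r_n/\delta$ are never good. Let $\rho=\rho_n$ be the last member of the initial run of good radii in $\delta,\theta\delta,\theta^2\delta,\dots$.

By (13), $e_n(\rho)\le\rho^{-\kappa}e_n(\delta)$. Since $\theta\rho$ is not good,
$$\delta\theta^2\rho^2<M_n(3\theta\rho)+\theta\rho\bar r_n\le\rho\,e_n(\rho)\le\rho^{1-\kappa}e_n(\delta).$$
Hence $\rho_n^{1+\kappa}=O(r_n^{1-\kappa})$ by Lemma 3.6. Since $\rho$ is good,
$$g_n^*(x)-g_n^*(0)\ge\psi^*(x)-M_n(\rho)\ge(\tfrac14-\delta)\rho^2>0\qquad\text{for }|x|=\rho .$$
By convexity, the minimizer $y_n$ of $g_n^*$ lies in $B_\rho$. As $\kappa$ is arbitrary, (iv) holds at every nondegenerate point.

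Now let $F$ have no singular continuous part. Let $S$ be the set where (3) holds with $\det\Sigma=0$. The set $S$ is a countable union of sets on which $\nabla\psi$ is Lipschitz, so $\nabla\psi(S)$ is Lebesgue-null by the area formula. Hence almost every $\beta\in S$ is mapped to an atom $x_0$ of $F$. (In particular, $S$ is null if $F$ has a density.) Boundaries of convex sets are null, so almost every such $\beta$ is interior to the convex set
$$E=\{u\in\Omega:x_0\in\partial\psi(u)\}.$$

Fix such a $\beta$. Let $E_n=\{u\in\Omega:x_0\in\partial g_n(u)\}$, also convex, and let $E_n'=\Omega\cap(E_n+B_{r_n})$. The definition of fit gives
$$\lambda(E_n')\ge\lambda(\Omega)F_n\{x_0\}\to\lambda(E).$$

Suppose $\beta\notin\operatorname{int}E_n$ infinitely often. Along a subsequence there are unit vectors $z_n\to z$ with $z_n\cdot(u-\beta)\le0$ on $E_n$. By (4), along this subsequence
$$\limsup E_n'\subset E\cap\{u:z\cdot(u-\beta)\le0\}.$$
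The set on the right has measure less than $\lambda(E)$, contradicting Fatou's lemma. So eventually $g_n$ is affine near $\beta$, and $y_n=x_0$. Thus $I^*_{\beta,n}=\{x_0\}$ for large $n$, which completes (iv).

*Proof of (v).* Normalize $\beta=0$, $\psi(0)=0$ and $\nabla\psi(0)=0$. Nondegeneracy, convexity and the boundedness of $\Omega$ give $\psi(u)\ge c|u|^2$ on $\Omega$. Choose $y$ with $|y|=s$, put
$$\tilde\psi(u)=\max(\psi(u),\,y\cdot u),$$
and let $G$ be the law of $\nabla\tilde\psi(U)$ for uniform $U$.

Both $0$ and $y$ belong to $\partial\tilde\psi(0)=I_0(G)$, so $P_G(\operatorname{diam}J_n\ge s)\ge1-\alpha$. Since $\tilde\psi=\psi$ outside $B_{s/c}$, the samples $(\nabla\psi(U_i))_{i\le n}$ and $(\nabla\tilde\psi(U_i))_{i\le n}$ coincide with probability at least $1-Cns^d$. This proves (v). $\square$
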